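\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\mt}{\widetilde{\boldsymbol{\mu}}}
\newcommand{\mh}{\widehat{\boldsymbol{\mu}}}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{\bf Inverse Sampling under Limited Independence:\\ Sharp Limits for Reliability and Average Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse sampling estimates the mean $\mu$ of variables in $[0,1]$ by drawing samples until their sum reaches a threshold $\ga$. For independent samples, Chen gave an explicit threshold that ensures relative error below $\vep$ with confidence $1-\delta$. We determine how far the independence assumption can be weakened. For fixed $\vep$ and $\delta\to0$, the least $k$ for which this threshold remains valid under $k$-wise independence is $(\kappa(\vep)+o(1))\ln(2/\delta)$, with an explicit $\kappa(\vep)<1$. Our sufficient condition is nonasymptotic. The sample size $\n$ is more sensitive. Its mean can be infinite for $k\le3$. For $k\ge4$ and $\ga/k$ above an absolute constant, the worst-case gap between $\mu\E[\n]$ and $\ga$ has exact order $(\ga/k)^{1/4}$, in both directions. Hence the bounded gap given by Wald's identity requires $k$ of order $\ga$. All lower bounds come from Bernoulli sequences.
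\end{abstract}

\section{Introduction}

Many Monte Carlo computations, from approximate counting to the simulation of communication links, must estimate a small mean with prescribed relative precision. When nothing is known about the size of the mean, the number of samples has to depend on the data. Dagum, Karp, Luby and Ross \cite{DKLR} proposed to stop when the sample sum reaches a threshold $\ga$. Chen \cite{Chen} proved that, for i.i.d.\ samples in $[0,1]$, this rule has relative error below $\vep$ with probability greater than $1-\delta$ if
\begin{equation}\label{formula}
\ga>\frac{\ln(2/\delta)}{\varphi(\vep)},\qquad \varphi(\vep)=\ln(1+\vep)-\frac{\vep}{1+\vep}.
\end{equation}
He compared schemes through their thresholds, because Wald's identity makes the average sample size nearly $\ga/\mu$. Later work sharpened the threshold for Bernoulli samples \cite{MH} and for randomized schemes \cite{Huber}. All these results assume full independence.

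In randomized algorithms it is common to save random bits by using samples that are only \emph{$k$-wise independent}, meaning that any $k$ of them are independent. For $m$ such Bernoulli variables whose sum has mean $t$, Schmidt, Siegel and Srinivasan \cite{SSS} showed that the Chernoff bound at a level $x>t$ survives if $k\ge\lceil(x-t)/(1-t/m)\rceil$. For (\ref{formula}) this asks for $k$ of order $\vep^{-1}\ln(2/\delta)$. Moment bounds \cite{SSS,BR,Sk} need only $k=O(\ln(2/\delta))$, but lose a constant factor in the exponent, and so in the threshold. Bun and Steinke \cite{BS} proved that logarithmic independence is necessary for tails of Chernoff type. These results determine the order of $k$ but not its constant. Limited independence can also distort run lengths \cite{PT} and the paths of random walks \cite{BKR}. We know of no earlier sharp estimate of its effect on Wald's identity.

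In this paper we find the limits of both guarantees. Formula (\ref{formula}) survives unchanged with about $\kappa(\vep)\ln(2/\delta)$-wise independence, and we construct sequences showing that the constant $\kappa(\vep)$ cannot be lowered. For the average sample size we prove matching bounds of order $(\ga/k)^{1/4}$.

The use of orthogonal polynomials and the moment problem for $k$-wise independent bits is due to earlier authors \cite{BGP,PYY}; a related phenomenon in coding theory is the range in which weight distributions are binomial \cite{KL}. Our interpolation nodes follow a known limiting distribution of zeros \cite{KV}. The last step of Appendix C, which repairs an almost $k$-wise independent law, is an idea of O'Donnell and Zhao \cite{OZ}.

Section 2 gives the upper bounds and Section 3 the matching examples. Section 4 treats an application, and Section 5 concludes. The proofs are in the appendices.

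We write $S_i=X_1+\cdots+X_i$ and $M_i=S_i-i\mu$. The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $a\lesssim b$ for $a\le Cb$. Constants in $O(\cdot)$ are absolute unless indicated.

\section{General Inverse Sampling}

Let $X_1,X_2,\ldots$ take values in $[0,1]$, have common mean $\mu\in(0,1)$, and be $k$-wise independent with $k\ge2$. They need not be identically distributed. For $\ga>1$, the sample size and the two estimators of \cite{Chen} are
\[
\n=\min\{i:S_i\ge\ga\},\qquad \mt=\frac{\ga}{\n},\qquad \mh=\frac{\ga-1}{\n-1}.
\]
By Chebyshev's inequality, $\n$ is almost surely finite. Since $\n\ge\ga$, we have $\mh\le\mt$. For $\vep\in(0,1)$, let $\mathcal E$ be the event that at least one of the estimators differs from $\mu$ by $\vep\mu$ or more. Define
\[
t=\frac{\ga}{1+\vep},\qquad u=(\sqrt\ga-\sqrt t)^2,\qquad
R(d)=2\int_0^d\arccosh\frac{\ga-t-s}{2\sqrt{ts}}\,ds\quad(0\le d\le u).
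\]
The function $R$ increases from $0$ to $R(u)=\ga\varphi(\vep)$; see Lemma \ref{identity}.

\begin{theorem}\label{upper}
For every sequence as above, the following hold.

(I) If $\vep^2\ga\ge1+\vep$ and $k\ge2u+9u^{1/3}+7$, then $\Pr(\mathcal E)\le2e^{-\ga\varphi(\vep)}$.

(II) If $2\le k\le2u$ and $d=\lfloor k/2\rfloor$, then $\Pr(\mathcal E)\le2e\sqrt d\,e^{-R(d)}$.

(III) If $k\ge4$, then $\bigl|\mu\E[\n]-\ga\bigr|\le C\bigl(1+(\ga/k)^{1/4}\bigr)$.
\end{theorem}

The proof is in Appendix A. Since $\varphi(\vep)\le\vep^2/(2(1+\vep))$, formula (\ref{formula}) implies $\vep^2\ga\ge1+\vep$. Thus (I) recovers Corollary 1 of \cite{Chen} with no change in the threshold. The leading term in the condition on $k$ is
\[
2u=\kappa(\vep)\,\ga\varphi(\vep),\qquad \kappa(\vep)=\frac{2\bigl(1-(1+\vep)^{-1/2}\bigr)^2}{\varphi(\vep)}.
\]
Here $\kappa(\vep)\to1$ as $\vep\to0$. Also $\kappa(\vep)<1$: in the variable $y=\ln(1+\vep)$, the denominator minus the numerator vanishes at $0$ and has derivative $(1-e^{-y/2})^2$.

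Statement (III) should be compared with the independent case, where Wald's identity gives
\begin{equation}\label{wald}
\ga\le\mu\E[\n]<\ga+1.
\end{equation}
The stronger bound $\E[\n]<\ga/\mu+1$ quoted in \cite{Chen} is not valid in general, since Bernoulli samples have $\E[\n]=\lceil\ga\rceil/\mu$.

\section{Inverse Binomial Sampling}

Bernoulli sequences already show that Theorem \ref{upper} is essentially the best possible. We begin with reliability.

\begin{theorem}\label{lower}
Let $2\le k\le2u$ and $d=\lfloor k/2\rfloor$. There is a $k$-wise independent sequence of Bernoulli variables, with a common mean $\mu>0$, such that
\[
\Pr\{\mt\ge\mh>(1+\vep)\mu\}\ge\ga^{-C}e^{-R(d)}.
\]
\end{theorem}

Together with Theorem \ref{upper}(II), this determines the worst-case error probability for $2\le k\le2u$ up to a fixed power of $\ga$. It also locates the point where (\ref{formula}) breaks down.

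\begin{corollary}\label{cor}
Let $\vep,\delta\in(0,1)$, let $\ga$ be the least integer satisfying (\ref{formula}), and suppose that $u\ge1$. Let $k^*$ be the least $k\ge2$ such that $\Pr\{|\mt-\mu|\ge\vep\mu\}<\delta$ for all sequences of Section 2. Then
\[
2u-Cu^{1/3}(\ln\ga)^{2/3}\le k^*\le2u+9u^{1/3}+8.
\]
The same holds for $\mh$. In particular, for fixed $\vep$ and $L=\ln(2/\delta)\to\infty$,
\[
k^*=\kappa(\vep)L+O_\vep\bigl(L^{1/3}(\ln L)^{2/3}\bigr).
\]
\end{corollary}

Both results are proved in Appendix B. We next turn to the average sample size.

\begin{theorem}\label{asn}
Let $0<\mu\le1/2$. The following hold for Bernoulli sequences with mean $\mu$.

(I) There is a $3$-wise independent sequence with $\E[\n]=\infty$ for every $\ga>1$.

(II) If $k\ge2$ and $\ga\ge Ck$, there are two $k$-wise independent sequences for which, respectively,
\[
\mu\E[\n]\ge\ga+c(\ga/k)^{1/4}\qquad\text{and}\qquad\mu\E[\n]\le\ga-c(\ga/k)^{1/4}.
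\]
\end{theorem}

The proof is in Appendix C. Thus each side of (\ref{wald}) can fail by an unbounded amount unless $k$ is at least of order $\ga$. Informally, polynomials of degree $k$ can locate the sum relative to the threshold only to within $\sqrt{\ga/k}$. The fluctuations over such a stretch have size $(\ga/k)^{1/4}$, and they can be biased without affecting any $k$ samples.

\section{An Application Example}

In the bit error rate simulation of \cite{Chen}, $X_i$ is the fraction of erroneous bits in the $i$-th block. Suppose that each block is driven by its own random seed, and that $\vep=0.01$ and $\delta=10^{-6}$. Formula (\ref{formula}) gives $\ga\approx2.94\times10^5$, and then $u<7.25$. By Theorem \ref{upper}(I), the estimate is reliable if the seeds are $39$-wise independent, however small the error rate. The condition of \cite{SSS} for retaining the Chernoff bound would ask for $k$ above $2900$. By Theorem \ref{upper}(III), the average number of blocks is still close to $\ga/\mu$.

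\section{Concluding Remarks}

The two guarantees of inverse sampling need very different amounts of independence. For fixed $\vep$ and small $\delta$, reliability at the explicit threshold needs $k\sim\kappa(\vep)\ln(2/\delta)$. A bounded error in Wald's formula needs $k$ of order $\ga$, that is, of order $\vep^{-2}\ln(2/\delta)$, while a finite average sample size needs only $k=4$. We have not determined the power of $\ga$ in Theorem \ref{lower}, or the best constant in front of $(\ga/k)^{1/4}$.

\appendix

\section{Proof of Theorem 1}

We use repeatedly that a polynomial of degree at most $k$ in $k$-wise independent variables has the same mean as it would under full independence.

For $t>0$, the Charlier polynomials $C_j(x)$ are defined by
\[
\sum_{j\ge0}C_j(x)\frac{w^j}{j!}=e^{-tw}(1+w)^x.
\]
The polynomials $p_j(x;t)=C_j(x)/\sqrt{j!\,t^j}$ are orthonormal for the Poisson law with mean $t$, and
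\begin{equation}\label{rec}
\sqrt{j+1}\,p_{j+1}=\frac{x-t-j}{\sqrt t}\,p_j-\sqrt j\,p_{j-1}.
\end{equation}
Put $K_d(x;t)=\sum_{j\le d}p_j(x;t)^2$. We need the following standard facts \cite{Sz}. The zeros of consecutive $p_j$ are real and interlace. The values $p_0(x),\ldots,p_d(x)$ are all positive exactly when $x$ lies above all zeros of $p_d$, and they alternate strictly in sign exactly when $x$ lies below all these zeros. Every nonzero real combination of $p_d$ and $p_{d+1}$ has only real zeros.

\begin{lemma}\label{chris}
Let $S$ be a finite sum of $2d$-wise independent variables in $[0,1]$, where $d\ge1$.

(i) If $\E[S]\le t$ and $p_j(x;t)>0$ for all $j\le d$, then $\Pr\{S\ge x\}\le1/K_d(x;t)$.

(ii) If $\E[S]=t$ and $(-1)^jp_j(x;t)>0$ for all $j\le d$, then $\Pr\{S\le x\}\le1/K_d(x;t)$.
\end{lemma}

\begin{proof}
Let the summands $X_i$ have means $\mu_i$, which we may assume positive. Given all the $X_i$, draw independent variables $N_i$ that equal $j\ge1$ with probability $X_ie^{-\mu_i}\mu_i^{j-1}/j!$, and equal $0$ otherwise. Then $N_i$ is Poisson with mean $\mu_i$, its conditional mean is $X_i$, and the $N_i$ are $2d$-wise independent. Let $N$ be their sum plus an independent Poisson variable with mean $t-\E[S]$. The first $2d$ moments of $N$ are those of the Poisson law with mean $t$.

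Put $q(y)=\sum_{j\le d}p_j(x)p_j(y)$, so that $\E[q(N)^2]=q(x)=K_d$. By the Christoffel--Darboux formula, $(y-x)q(y)$ is a combination of $p_d(y)$ and $p_{d+1}(y)$. Hence $q$ has only real zeros.

In case (i), $q>0$ on $[x,\infty)$, so its largest zero $z$ is below $x$. On $[z,\infty)$, $q$ is a product of nonnegative increasing linear factors. Therefore $G(y)=q(y)^2\mathbf 1\{y\ge z\}$ is convex and nondecreasing. The conditional mean of $N$ is at least $S$, and Jensen's inequality gives
\[
K_d^2\Pr\{S\ge x\}\le\E[G(S)]\le\E[G(N)]\le\E[q(N)^2]=K_d.
\]
In case (ii), the conditional mean of $N$ equals $S$. Use $q(y)^2\mathbf 1\{y\le z\}$, with $z$ the smallest zero.
\end{proof}

The next lemma shows that the first sign change of $p_j(x)$ in $j$ is exactly what is needed to recover the Chernoff bound.

\begin{lemma}\label{sign}
Let $x>t$ and $u=(\sqrt x-\sqrt t)^2$. There is a largest $d\ge1$ such that $p_0(x),\ldots,p_d(x)$ are all positive. It satisfies
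\[
d\le u+(1+\pi)u^{1/3}+\pi,\qquad K_d(x;t)\ge\exp\bigl(x\ln(x/t)-x+t\bigr).
\]
\end{lemma}

\begin{proof}
Clearly $p_1(x)>0$. Put $v=u^{1/3}$, $J=\lceil u+v\rceil$ and $L=\lceil\pi(1+v)\rceil-1$. By (\ref{rec}), the zeros of $p_{J+L}$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $t+j$, $0\le j<J+L$, and off-diagonal entries $\sqrt{t(j+1)}$. Testing with a sine vector on the last $L$ coordinates shows that the largest eigenvalue is at least
\[
t+J+2\sqrt{t(J+1)}\cos\frac{\pi}{L+1}.
\]
Now $(J+1)\cos^2\frac{\pi}{L+1}\ge(v^3+v+1)\bigl(1-(1+v)^{-2}\bigr)\ge v^3$. The eigenvalue is therefore at least $t+u+2\sqrt{tu}=x$. Hence $d\le J+L-1$, which is the first claim.

Let $a_j=C_j(x)/j!$, $f(w)=e^{-tw}(1+w)^x$ and $f_d(w)=\sum_{j\le d}a_jw^j$. We have $(1+w)f'=(x-t-tw)f$. Comparing coefficients gives
\[
(1+w)f_d'-(x-t-tw)f_d=-(d+1)a_{d+1}w^d+ta_dw^{d+1}.
\]
The right side is nonnegative for $w\ge0$, because $a_{d+1}\le0<a_d$. Thus $f_d/f$ is nondecreasing there, and $f_d\ge f$. By the Cauchy--Schwarz inequality,
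\[
f(w)^2\le f_d(w)^2\le K_d(x;t)\,e^{tw^2}.
\]
Take $1+w=\sqrt{x/t}$.
\end{proof}

\subsection{Proof of (I) and (II)}

In (II) we also have $\vep^2\ga\ge1+\vep$, because $1\le u\le\vep^2\ga/(4(1+\vep))$. We first show that
\begin{equation}\label{two}
\Pr(\mathcal E)\le2/K_d(\ga;t)\quad\text{if $2\le2d\le k$ and $p_j(\ga;t)>0$ for all $j\le d$.}
\end{equation}
Since $\mh\le\mt$, the event $\mathcal E$ is contained in $\{S_m\ge\ga\}\cup\{S_{m'}<\ga\}$, where
\[
m=\lfloor t/\mu\rfloor,\qquad m'=\Bigl\lceil\frac{\ga-1}{(1-\vep)\mu}\Bigr\rceil.
\]
Lemma \ref{chris}(i) bounds the first probability by $1/K_d(\ga;t)$.

Let $t'=m'\mu$. Since $\vep\ga-1\ge\vep\ga/(1+\vep)$,
\[
\frac{t'-\ga}{\sqrt{t'}}\ge\frac{\vep\ga-1}{\sqrt{(1-\vep)\ga}}\ge\frac{\vep\sqrt\ga}{\sqrt{1+\vep}}=\frac{\ga-t}{\sqrt t}.
\]
By (\ref{rec}), the ratios $\rho_j=\sqrt{j+1}\,p_{j+1}(\ga;t)/p_j(\ga;t)$ satisfy
\[
\rho_0=\alpha(0),\qquad\rho_j=\alpha(j)-j/\rho_{j-1},\qquad\text{where }\alpha(s)=(\ga-t-s)/\sqrt t.
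\]
The corresponding ratios of $(-1)^jp_j(\ga;t')$ satisfy the same recursion with $\alpha(j)$ replaced by $(t'-\ga+j)/\sqrt{t'}\ge\alpha(j)$. By induction, $(-1)^jp_j(\ga;t')\ge p_j(\ga;t)$ for $j\le d$. Lemma \ref{chris}(ii) now bounds the second probability by $1/K_d(\ga;t)$, proving (\ref{two}).

Statement (I) follows from (\ref{two}) and Lemma \ref{sign}, since $\ga\ln(\ga/t)-\ga+t=\ga\varphi(\vep)$.

For (II) and $0\le s\le u$, let $\rho(s)$ be the larger root of $\rho^2-\alpha(s)\rho+s=0$. It is positive and decreasing in $s$, and for $s>0$ it equals $\sqrt s\exp\bigl(\arccosh(\alpha(s)/(2\sqrt s))\bigr)$. Induction gives $\rho_j\ge\rho(j)$ for $j\le u$. Consequently $p_0,\ldots,p_d$ are positive at $\ga$, and
\[
p_d(\ga;t)^2=\frac1{d!}\prod_{j<d}\rho_j^2\ge\frac1{d!}\exp\Bigl(2\int_0^d\ln\rho(s)\,ds\Bigr)=\frac{(d/e)^d}{d!}e^{R(d)}\ge\frac{e^{R(d)}}{e\sqrt d}.
\]
Apply (\ref{two}). \qed

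\subsection{Proof of (III)}

Since $\mu\n-\ga=(S_{\n}-\ga)-M_{\n}$ and $0\le S_{\n}-\ga<1$, it suffices to bound $|\E[M_{\n}]|$.

Call $\lambda=\mu(b-a)$ the \emph{weight} of a block of indices $B=(a,b]$, and put $M_B^*=\max_{a\le i\le b}|M_i-M_a|$. We use the bounds
\begin{equation}\label{mom}
\E[(M_b-M_a)^j]\le\bigl(Cj(\lambda+j)\bigr)^{j/2}\quad(j\le k\text{ even}),\qquad \E[(M_B^*)^4]\lesssim(1+\lambda)^2.
\end{equation}
The first follows from Bernstein's inequality for independent variables. The second needs only $4$-wise independence. To see it, cover $B$ by $2^h\lesssim1+\lambda$ consecutive pieces of weight between $1$ and $2$. As $S_i$ is monotone, $M_B^*$ exceeds the maximum over the endpoints of the pieces by at most $2$. By dyadic decomposition, that maximum has $L^4$ norm at most $C\sum_{l\le h}(2^l4^{h-l})^{1/4}\lesssim2^{h/2}$.

\medskip\noindent\emph{Step 1: reduction to a window.}
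For $\sqrt\ga\le A\le\ga$, put $m_-=\lfloor(\ga-A)/\mu\rfloor$ and $m_+=\lceil(\ga+A)/\mu\rceil$. Let $\n'$ be the point of $[m_-,m_+]$ nearest to $\n$. For $z\ge A$, the fourth moment bound gives
\[
\Pr\bigl\{\n>\lceil(\ga+z)/\mu\rceil\bigr\}+\Pr\bigl\{\n\le\lfloor(\ga-z)/\mu\rfloor\bigr\}\lesssim\ga^2z^{-4}+z^{-2}.
\]
Split according to the ranges given by $z=2^jA$, and apply H\"older's inequality with (\ref{mom}). This yields
\begin{equation}\label{tail}
\E|M_{\n}-M_{\n'}|\lesssim\sum_{z=A,2A,4A,\ldots}z^{1/2}\bigl(\ga^2z^{-4}+z^{-2}\bigr)^{3/4}\lesssim\ga^{3/2}A^{-5/2}+1.
\end{equation}
Also $|\E[M_{\n'}]|\le\E[M^*_{(m_-,m_+]}]\lesssim\sqrt A$. Taking $A=\sqrt\ga$ gives $|\E[M_{\n}]|\lesssim\ga^{1/4}$. This proves (III) if $k<8$ or $\ga<C_0$, where $C_0\ge16$ is an absolute constant chosen below.

Otherwise, let $r$ be the largest odd integer not exceeding $\min(k/8,\ga/C_0)$. Set
\[
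A=\sqrt{C_0r\ga},\qquad\ell=A/r\ge C_0,\qquad y_i=\frac{S_i-\ga}{4A}.
\]
Then $\sqrt\ell\lesssim1+(\ga/k)^{1/4}$, and (\ref{tail}) is $O(\sqrt\ell)$. It remains to prove that $|\E[M_{\n'}]|\lesssim\sqrt\ell$.

For $m_-\le i\le m_+$, the inequality $|y_i|>1$ implies $2|y_i|\le|M_i|/A$. By (\ref{mom}), for $C_0$ large enough,
\begin{equation}\label{out}
\E\bigl[(2|y_i|)^{8r};\,|y_i|>1\bigr]\le4^{-r}.
\end{equation}

\medskip\noindent\emph{Step 2: a polynomial version of the stopping rule.}
Let $T_{2r}$ be the Chebyshev polynomial, and let $c_r=\cosh(2r\operatorname{arcsinh}(1/r))\ge3$. Since $r$ is odd, $T_{2r}$ equals $-c_r$ at both zeros of $1+r^2y^2$. Hence
\[
Q(y)=\frac{1+T_{2r}(y)/c_r}{1+r^2y^2}
\]
is a polynomial of degree $2r-2$, positive on $\mathbb R$. On $[-1,1]$ it lies between $\frac23$ and $\frac43$ times $(1+r^2y^2)^{-1}$. Elsewhere it is at most $(2|y|)^{2r}/(ry)^2$. Define
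\[
P(y)=\int_y^1Q^2\Big/\int_{-1}^1Q^2,\qquad D(y)=\mathbf 1\{y<0\}-P(y).
\]
For an interval $I$, let $V(I)$ be the supremum of $|D|$ on $I$ plus the total variation of $D$ on $I$. The bounds on $Q$ give
\begin{equation}\label{var}
V(I)\lesssim\bigl(1+r\operatorname{dist}(0,I)\bigr)^{-2}\ \ \text{for }I\subset[-1,1],\qquad V([-Y,Y])\lesssim(2Y)^{4r}\ \ \text{for }Y>1.
\end{equation}
The polynomial $(X_i-\mu)P(y_{i-1})$ has degree at most $k$, so its mean is zero. Therefore
\[
\E[M_{\n'}]=\E\sum_{m_-<i\le m_+}(X_i-\mu)\mathbf 1\{y_{i-1}<0\}=\E\sum_{m_-<i\le m_+}(X_i-\mu)D(y_{i-1}).
\]
Since $y_i$ is monotone, summation by parts bounds the last sum over any block $B=(a,b]$ by $M_B^*V([y_a,y_b])$ in absolute value.

\medskip\noindent\emph{Step 3: the error of the approximation.}
Let $Y=\max(|y_{m_-}|,|y_{m_+}|)$. On the event $Y>1$, treat the window as one block. By (\ref{mom}), (\ref{out}), (\ref{var}) and the Cauchy--Schwarz inequality, this event contributes $O(\sqrt A\,2^{-r})=O(\sqrt\ell)$.

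On the event $Y\le1$, cut the window into $O(r)$ blocks of $\lceil\ell/\mu\rceil$ indices, the last possibly shorter. For such a block $B=(a,b]$, put $Z=M_B^*/\sqrt\ell$. Then $r(y_b-y_a)\le1+Z$, and (\ref{var}) gives
\[
M_B^*V([y_a,y_b])\lesssim\sqrt\ell\,(1+Z)^3Q(y_a).
\]
Under the probability measure with density proportional to $Q(y_a)$, the variables $X_i$, $i>a$, keep their laws and are $4$-wise independent, because $2r+2\le k$. By (\ref{mom}), $\E[(1+Z)^3Q(y_a)]\lesssim\E[Q(y_a)]$. So it suffices to show that $\sum_a\E[Q(y_a)]\lesssim1$, where $a$ runs over the left ends of the blocks.

This sum is the mean of a polynomial of degree at most $k$, so we may assume full independence. By (\ref{out}), the terms with $|y_a|>1$ contribute $O(r4^{-r})$. Each complete block increases $S$ by at least $\ell/2$ with probability at least $1/2$, by Chebyshev's inequality. Hence the expected number of $a$ with $S_a$ in a given interval of length $\ell/4$ is at most $2$. As $ry_a=(S_a-\ga)/(4\ell)$, we obtain $\sum_a\E[(1+r^2y_a^2)^{-1}]\lesssim1$. \qed

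\section{Proofs of Theorem 2 and Corollary 1}

For $y>0$, put $I(y)=y\ln(y/t)-y+t$ and $u(y)=(\sqrt y-\sqrt t)^2$. We use the identity
\begin{equation}\label{sym}
(y-t-s)^2-4ts=(y+t-s)^2-4ty.
\end{equation}

\begin{lemma}\label{identity}
For $y>0$,
\[
2\int_0^{u(y)}\arccosh\frac{|y-t-s|}{2\sqrt{ts}}\,ds=I(y).
\]
\end{lemma}

\begin{proof}
Both sides tend to $0$ as $y\to t$. For $y\ne t$ the integrand vanishes at the upper limit, and $y-t-s$ has the sign of $y-t$. By (\ref{sym}), the derivative of the left side is
\[
\pm2\int_0^{u(y)}\frac{ds}{\sqrt{(y+t-s)^2-4ty}}=\pm2\arccosh\frac{y+t}{2\sqrt{ty}}=\ln\frac yt=I'(y).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 2}

We have $1\le d\le u<0.18\,t$, and so $\ga>t>5$. For $0<s\le d$, let $\omega_s$ be the arcsine law on the interval with center $t+s$ and half-length $2\sqrt{ts}$. Set $\nu=2\int_0^d\omega_s\,ds$. This measure has mass $2d$ and is supported on
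\[
[a,b]=\bigl[(\sqrt t-\sqrt d)^2,\,(\sqrt t+\sqrt d)^2\bigr]\subset[t/4,\ga].
\]
By (\ref{sym}), its density there is
\[
\frac2\pi\int_{u(y)}^d\frac{ds}{\sqrt{4ty-(y+t-s)^2}}=\frac2\pi\arccos\frac{y+t-d}{2\sqrt{ty}}\le1.
\]
The logarithmic potential of $\omega_s$ at $y$ is $\frac12\ln(ts)+\arccosh\max\{1,|y-t-s|/(2\sqrt{ts})\}$. Put
\[
U(y)=\int\ln|y-z|\,d\nu(z)-\int_0^d\ln(ts)\,ds.
\]
Then $U(\ga)=R(d)$, and $U=I$ on $[a,b]$ by Lemma \ref{identity}. Since the density of $\nu$ is at most $1$, $U$ varies by $O(\ln\ga)$ over any interval of length $4$ in $[0,\ga+4]$.

Let $F$ be the distribution function of $\nu$. Exactly $2d$ integers $y$ satisfy $\lfloor F(y)\rfloor>\lfloor F(y-1)\rfloor$. Add $\lceil b\rceil+1$ and $\lceil b\rceil+2$ to obtain distinct integers $y_1,\ldots,y_{2d+2}$ in $[a,b+3]$. Their counting function is within $O(1)$ of $F$. Let $x=\lceil\ga\rceil+3$, which exceeds them all.

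For $y\in[0,x]$, the function $z\mapsto\ln\max(|y-z|,1)$ has supremum and variation $O(\ln\ga)$ on $[0,x]$. Integration by parts therefore gives, for every integer $y\in[0,x]$,
\[
\sum_{j:\,y_j\ne y}\ln|y-y_j|=\int\ln|y-z|\,d\nu(z)+O(\ln\ga).
\]
It follows that the Lagrange coefficients $\lambda_i=\prod_{j\ne i}(x-y_j)/(y_i-y_j)$ satisfy
\[
\ln|\lambda_i|=U(x)-U(y_i)+O(\ln\ga)=R(d)-I(y_i)+O(\ln\ga).
\]

Let $\beta$ be the binomial law with parameters $m$ and $\mu=(\ga-1)/((1+\vep)m)$. As $m\to\infty$ it tends to a Poisson law with mean in $[t-1,t]$. By Stirling's formula, for large $m$ we have $\beta(y_i)\ge\ga^{-C}e^{-I(y_i)}$ for all $i$. Hence
\[
\theta=\min_i\frac{\beta(y_i)}{|\lambda_i|}\ge\ga^{-C}e^{-R(d)}.
\]
Define $\beta'$ by adding mass $\theta$ to $\beta$ at $x$ and subtracting mass $\theta\lambda_i$ at each $y_i$. Then $\beta'$ is nonnegative. By Lagrange interpolation, it has the same moments as $\beta$ of orders $0,1,\ldots,2d+1$.

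Draw $S_m$ from $\beta'$, and place $S_m$ ones uniformly among the first $m$ positions. Let the later samples be independent Bernoulli variables with mean $\mu$. Any $j\le k$ of the first $m$ samples all equal $1$ with probability $\E\binom{S_m}{j}/\binom mj=\mu^j$. So the sequence is $k$-wise independent. With probability at least $\theta$ we have $S_m\ge\ga$, and then $\mh>(\ga-1)/m=(1+\vep)\mu$. \qed

\subsection{Proof of Corollary 1}

The upper bound is Theorem \ref{upper}(I). For $0<s\le u$, the integrand of $R$ is at least $\arccosh\sqrt{u/s}\ge\sqrt{1-s/u}$. Thus
\[
\ga\varphi(\vep)-R(d)\ge\tfrac43(u-d)^{3/2}u^{-1/2}.
\]
The choice of $\ga$ gives $\delta\le3e^{-\ga\varphi(\vep)}$. If $2\le k\le2u-Cu^{1/3}(\ln\ga)^{2/3}$ with $C$ large, the probability in Theorem \ref{lower} therefore exceeds $\delta$. The last assertion follows from $2u=\kappa(\vep)L+O(1)$. \qed

\section{Proof of Theorem 3}

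It suffices to treat $\mu=1/2$. Indeed, let $(B_i)$ be $k$-wise independent fair bits. Let $(\zeta_i)$ be i.i.d.\ Bernoulli variables with mean $2\mu$, independent of $(B_i)$. Put $X_i=B_{\zeta_1+\cdots+\zeta_i}$ if $\zeta_i=1$, and $X_i=0$ otherwise. Conditioning on $(\zeta_i)$ shows that the $X_i$ are $k$-wise independent with mean $\mu$. Conditioning on $(B_i)$ shows that their average sample size is that of $(B_i)$ divided by $2\mu$.

\subsection{Proof of (I)}

We use the classical affine construction. Let $U_*,U_0,U_1,\ldots$ be independent fair bits. Put $X_i=U_*+\sum_jb_jU_j \pmod 2$, where $i-1=\sum_jb_j2^j$ in binary. Any three distinct vectors $(1,b_0,b_1,\ldots)$ are linearly independent modulo $2$, so the $X_i$ are $3$-wise independent. The first $2^j$ of them all vanish with probability $2^{-j-1}$. Hence $\E[\n]\ge\sum_{j\ge1}2^{j-1}2^{-j-1}=\infty$. \qed

\subsection{Proof of (II)}

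We may assume that $\ga$ is an integer. Rounding it up leaves $\n$ unchanged, and the resulting error is absorbed by enlarging $C$. Until the last paragraph, expectations refer to independent fair bits. We construct a bounded function that is orthogonal to all polynomials of degree at most $k$ but is correlated with $M_{\n}$.

Let $\Lambda$ and then $C_1$ be large absolute constants. Put
\[
L=\Bigl\lfloor\Lambda^{-1}\sqrt{\ga/(C_1k)}\Bigr\rfloor,\qquad\ell=\Lambda L,\qquad K=\ga/\ell^2\ge C_1k,\qquad W=K\ell.
\]
If $\ga/k$ is large enough, then $L$ exceeds any prescribed constant, $\sqrt L\ge c(\ga/k)^{1/4}$, and $W\le\ga/2$. Note that $W^2=K\ga$.

The function $\Phi(x)=\cos(2x)\bigl(\sin(x/2)/(x/2)\bigr)^2$ is the characteristic function of a probability law on $\{1\le|\xi|\le3\}$. Set
\[
f(x)=\ell\bigl[\Phi((x-1)/\ell)-\Phi(x/\ell)\bigr].
\]
Then $|f(x)|\lesssim(1+|x|/\ell)^{-2}$ and $\sum_{x>L}f(x)=\ell\,\Phi(1/\Lambda)$, the sum being over integers. Moreover, $f$ is the Fourier transform of a complex measure of total variation at most $3$ on $\{1/\ell\le|\xi|\le3/\ell\}$. Define
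\[
g_a=\operatorname{sgn}(M_{a+L}-M_a)\,\mathbf 1\{|M_{a+L}-M_a|\le L/4\},\qquad h=\frac1L\sum_{|a-2\ga|\le W}f(\ga-S_a)\,g_a.
\]
Each $g_a$ has mean zero and depends only on the bits in $(a,a+L]$.

\medskip\noindent\emph{Step 1: $h$ is bounded.}
If $g_a\ne0$, then $S_{a+L}\ge S_a+L/4$. Within one residue class of $a$ modulo $L$, the nonzero terms therefore evaluate $f$ at points at least $L/4$ apart. The decay of $f$ gives $\|h\|_\infty\lesssim\Lambda$.

\medskip\noindent\emph{Step 2: $h$ is correlated with $M_{\n}$.}
By optional stopping and $\E[g_a]=0$,
\[
\E[f(\ga-S_a)g_aM_{\n}]=\E\bigl[f(\ga-S_a)g_a(M_{\n\wedge(a+L)}-M_{\n\wedge a})\bigr]=\E[f(\ga-S_a)\psi(\ga-S_a)].
\]
Here $\psi(x)$ is the conditional mean of $g_a(M_{\n\wedge(a+L)}-M_{\n\wedge a})$ given $S_a=\ga-x$; it does not depend on $a$. We have $|\psi|\le\sqrt L$, and $\psi(x)=0$ for $x\le0$. For $x>L$, it equals the constant
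\[
\psi_\infty=\E\bigl[|M_L|;\,|M_L|\le L/4\bigr]\ge c\sqrt L.
\]
Let $G(x)=\sum_{|a-2\ga|\le W}\Pr\{S_a=\ga-x\}$. The walk spends mean time $2$ at each nonnegative level, so $G\le2$. For $|x|\le W/4$, Chebyshev's inequality shows that the level $\ga-x$ is visited outside the window with probability $O(\ga/W^2)=O(1/K)$. By the Markov property, $G(x)=2-O(1/K)$ for such $x$. Also $\sum_x|f(x)|\lesssim\ell$ and $\sum_{|x|>W/4}|f(x)|\lesssim\ell/K$. Therefore
\[
\E[hM_{\n}]=\frac1L\sum_xf(x)\psi(x)G(x)=2\Lambda\Phi(1/\Lambda)\psi_\infty+O(\sqrt L)+O(\Lambda\sqrt L/K).
\]
Since $\Phi(0)=1$, we can fix $\Lambda$ so that $\E[hM_{\n}]\ge c\sqrt L$ for all large $C_1$. From now on, constants may depend on this $\Lambda$.

\medskip\noindent\emph{Step 3: the part of low degree is small.}
Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$ in the bits. The product expansion of $e^{i\xi S_a}$ gives
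\[
\|\Pi e^{i\xi S_a}\|_2^2=\Pr\{\mathrm{Bin}(a,\sin^2(\xi/2))\le k\}\le2^k\exp\bigl(-\tfrac a2\sin^2(\xi/2)\bigr).
\]
For $a\ge\ga$ and $1/\ell\le|\xi|\le3/\ell$, we have $a\sin^2(\xi/2)\ge K/10$. Hence
\[
\|\Pi f(\ga-S_a)\|_2\le\eta:=3\cdot2^{k/2}e^{-K/40}.
\]
Multiplying by $g_a$, which is bounded by $1$ and depends on other bits, preserves this bound. As $h$ has $O(KL)$ terms, $\|\Pi h\|_2\lesssim K\eta$.

In $\E[f(\ga-S_a)g_aM_{2\ga}]$, only the bits of $M_{2\ga}$ that lie in $(a,a+L]$ contribute. This expectation is thus at most $|\E f(\ga-S_a)|\sqrt L\le\eta\sqrt L$ in absolute value. It follows that $|\E[hM_{2\ga}]|\lesssim K\eta\sqrt L$.

\medskip\noindent\emph{Step 4: exact $k$-wise independence.}
Every polynomial $p$ of degree at most $k$ in independent fair bits satisfies $\|p\|_2\le e^k\|p\|_1$ \cite[Theorem 9.22]{OD}. Apply the Hahn--Banach theorem to $p\mapsto\E[hp]$ on the cube of the first $3\ga+L$ bits. We obtain a function $h'$ on this cube with
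\[
\Pi h'=\Pi h,\qquad\|h'\|_\infty\le e^k\|\Pi h\|_2\lesssim e^kK\eta.
\]
Put $H=h-h'$. By orthogonality of martingale increments,
\[
\E[(M_{\n}-M_{2\ga})^2]=\tfrac14\E|\n-2\ga|\lesssim\sqrt\ga\lesssim\sqrt K\,L.
\]
Since $H$ is orthogonal to $M_{2\ga}$,
\[
\E[HM_{\n}]=\E[hM_{\n}]-\E[hM_{2\ga}]-\E[h'(M_{\n}-M_{2\ga})]\ge\bigl(c-Ce^kK^{5/4}\eta\bigr)\sqrt L.
\]
As $K\ge C_1k$, a large $C_1$ makes $e^kK^{5/4}\eta$ as small as we wish. Then $\|H\|_\infty\le C_2$ for an absolute constant $C_2$, and $\E[HM_{\n}]\ge c\sqrt L$.

Finally, consider the two probability laws with densities $1\pm H/C_2$ relative to independent fair bits. Both are $k$-wise independent with mean $1/2$, because $\Pi H=0$. Since $\n/2-\ga=-M_{\n}$ and $\E[M_{\n}]=0$, the mean of $\n/2-\ga$ under these laws is $\mp\E[HM_{\n}]/C_2$. Its absolute value is at least $c(\ga/k)^{1/4}$. \qed

\end{document}
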